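# NECESSARY AND SUFFICIENT CONDITIONS FOR ROBUSTNESS OF ESTIMATORS ON STATIONARY OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

> The continuity conditions that Papantoni-Kazakos and Gray showed to be sufficient for robustness in the $\bar\rho$ distance are replaced by conditions that are also necessary. For any measurable estimators and any stationary process on a Polish alphabet, robustness is equivalent to a resistance property of the estimates computed in a moving window. For estimators that depend only on fixed-order block counts of finitely quantized data, the criterion is made explicit: the estimator must become continuous when averaged over a bounded number of neighboring count vectors. This is proved at ergodic processes with a first moment, for an almost everywhere continuous quantizer whose output has finite energy. On a finite alphabet, the ergodic processes at which every robust, consistent, permutation invariant sequence is continuous are exactly those whose centered letter counts are tight.

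*Key words and phrases.* Qualitative robustness, resistance, Ornstein distance, block counts, finite energy.

## 1. Introduction.

Hampel (1971) proved that continuity of an estimator in the empirical distribution makes its law stable, uniformly in the sample size, under small changes of an i.i.d. model. Papantoni-Kazakos and Gray (1979) carried this principle over to stationary processes and the $\bar\rho$ distance. Their main theorem says that $\{S_n\}$ is robust at an ergodic process $\mu$ if each $S_n$ is continuous and if long samples whose finite-order sample distributions are close to those of $\mu$ always give close estimates.

The closest later work is that of Boente, Fraiman and Yohai (1987). They call a sequence resistant if, with high probability, no small alteration of the sample moves the estimate much. For finite-dimensional parameters they showed that weak resistance is equivalent to a form of robustness in which the alternative laws need not be stationary. Resistance is sufficient for $\bar\rho$ robustness, but we shall see that it is not necessary, even for consistent estimators on coin tosses. Sufficient conditions in other distances are due to Zähle (2015, 2016) and Strohriegl and Hable (2016). The usual converses of Hampel's theorem (see Mizera (2010) and Zähle (2015)) assume consistency in a neighborhood and conclude that the limiting parameter is continuous. We know of no earlier characterization of the $\bar\rho$ robust sequences themselves.

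We give three. Theorem 5.1 holds for all measurable estimators and all stationary $\mu$. It says that robustness is resistance on the average over the positions of a moving window.

Theorem 5.2 first weakens the hypotheses of Papantoni-Kazakos and Gray by permitting continuity to fail on a thin set of count vectors. It then shows that nothing weaker will do for consistent estimators based on block counts, and gives a deterministic criterion for such estimators that needs no consistency. These two converse statements require an ergodic $\mu$ with a first moment and a quantizer of finite energy. The reason for them is that a nearby stationary process can hold the count vector within a bounded distance of a chosen target, but cannot favor one count vector over its neighbors.

Theorem 5.3 concerns finite alphabets and consistent, permutation invariant estimators. It determines the ergodic processes at which the original continuity hypothesis is necessary.

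As a further application, the recurrence time estimator of entropy is shown to be robust at every ergodic process on a finite alphabet, although it is not resistant when the entropy is positive.

## 2. Preliminaries.

The alphabet $(\Omega,\rho)$ and the parameter space $(\Lambda,d)$ are complete separable metric spaces. Write $x_i^n=(x_i,\dots,x_{i+n-1})$, $x^n=x_0^n$, and $\rho_n(x^n,y^n)=n^{-1}\sum_{i<n}\rho(x_i,y_i)$. Let $T$ be the shift, and let $\mathcal M_s$ and $\mathcal M_e$ be the stationary and the stationary ergodic laws on $\Omega^{\mathbb Z}$. The process $X$ always has law $\mu$, and $Y$ has law $\nu$.

Following Gray, Neuhoff and Shields (1975), $\bar\rho(\mu,\nu)$ is the infimum of $E\rho(X_0,Y_0)$ over jointly stationary pairs $(X,Y)$. For any such pair,

$$P(\rho_n(X^n,Y^n)\ge t)\le E\rho(X_0,Y_0)/t. \tag{2.1}$$

A statement about $n$ and $\nu$ is said to hold **near $\mu$** if there are $\beta>0$ and $n_0$ such that it holds for all $n\ge n_0$ and all $\nu\in\mathcal M_s$ with $\bar\rho(\mu,\nu)<\beta$.

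Let $F^\varepsilon$ be the closed $\varepsilon$-neighborhood of $F$. The Prohorov distance $\Pi(P,Q)$ is the infimum of the $\varepsilon$ such that $P(F)\le Q(F^\varepsilon)+\varepsilon$ for all Borel $F$. It is at most $\mathrm{TV}(P,Q)=\sup_F|P(F)-Q(F)|$. When applied to random elements, these distances refer to their laws. If the components of a mixture are within $\varepsilon$ of $Q$ in $\Pi$, apart from components of total weight $\eta$, then the mixture is within $\varepsilon+\eta$ of $Q$.

Nearby processes will be built by the random phase device of block coding (see Shields (1996)). Let $\psi:\Omega^N\to\Omega^N$ be Borel, and let $J$ be uniform on $\{0,\dots,N-1\}$ and independent of $X$. Put $Y^N_{iN-J}=\psi(X^N_{iN-J})$ for all $i$. We call $Y$ the *alteration of $X$ by $\psi$*. The pair $(X,Y)$ is stationary, and

$$E\rho(X_0,Y_0)=E\rho_N(X^N,\psi(X^N)). \tag{2.2}$$

**DEFINITION.** A *quantizer* for $\mu$ is a Borel map $q$ of $\Omega$ onto a finite set $A$, $|A|\ge2$, that is continuous at $\mu^1$-almost every point. Write $\xi_i=q(X_i)$ and $\zeta_i=q(Y_i)$. The quantizer has *finite energy* if, for all $\ell$ and all $u\in A^\ell$,

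$$P(\xi^\ell=u\mid \xi_i,\ i\notin[0,\ell))>0\quad\text{a.s.}$$

Finite energy holds for an i.i.d. process when every cell has positive probability. It also holds for a finite Markov chain with positive transition probabilities, and for any stationary real process plus independent white Gaussian noise, quantized into intervals.

For a stationary pair,

$$P(\xi_0\ne\zeta_0)\le\mu^1\{x: q(y)\neq q(x)\text{ for some }y\text{ with }\rho(x,y)<t\}+E\rho(X_0,Y_0)/t .$$

Hence $\alpha=P(\xi_0\ne\zeta_0)$ tends to $0$ with $E\rho(X_0,Y_0)$. By Fano's inequality, the entropy rates satisfy

$$|h(\xi)-h(\zeta)|\le\alpha\log|A|-\alpha\log\alpha-(1-\alpha)\log(1-\alpha). \tag{2.3}$$

Thus the entropy rate and the finite-dimensional laws of $\zeta$ tend to those of $\xi$ as $\bar\rho(\mu,\nu)\to0$.

## 3. Sample distributions and counts.

In this section $\mu$ is ergodic, and a quantizer $q$ and an order $k$ are fixed. As in Papantoni-Kazakos and Gray (1979), $\mu^k_{x^n}$ gives mass $1/n$ to each of the $k$-blocks starting at $0,\dots,n-1$ in the periodic extension of $x^n$. For a word $a^n\in A^n$, the *count vector* $\tau(a^n)\in\mathbb Z^{A^k}$ records how often each $k$-block occurs among these $n$. It is unchanged by rotating the word. Let $\pi$ be the law of $\xi^k$, and let $\|\cdot\|$ be the $\ell^1$ norm.

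A *circulation* is a vector $z\in\mathbb Z^{A^k}$ with $\sum_{a\in A}z(au)=\sum_{a\in A}z(ua)$ for all $u\in A^{k-1}$. Its *mass* is the sum of its entries. Every count vector is a circulation. Let $\Gamma$ be the group of circulations of mass $0$, and put

$$\Gamma_R=\{v\in\Gamma:\|v\|\le R\},\qquad Z_n(\delta)=\{\text{circulations }z\text{ of mass }n:\ \|z-n\pi\|\le\delta n\}.$$

Let $U_R$ be uniform on $\Gamma_R$ and independent of everything else. Since $\Gamma$ is a lattice in its linear span, $|\Gamma_{R-K}|/|\Gamma_R|\to1$ for each $K$. Therefore

$$\lim_{R\to\infty}\mathrm{TV}(U_R+v,U_R)=0,\qquad v\in\Gamma. \tag{3.1}$$

Fix a letter $0\in A$ and let $o$ be the word of $k-1$ zeros. Call a word *marked* if it has length at least $k$ and begins with $o$. If $u$ and $u'$ are marked, then $\tau(uu')=\tau(u)+\tau(u')$.

Every circulation $z$ with positive entries is the count vector of a marked word. To see this, draw $z(a^k)$ edges from the vertex $a_0^{k-1}$ to the vertex $a_1^{k-1}$. The graph is connected and has equal in- and out-degrees, so it has an Euler circuit starting at $o$. This circuit spells the required word. The correspondence is classical; compare Whittle (1955).

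**LEMMA 3.1.** *For all $\delta,\eta>0$, near $\mu$,*

$$P\big(\Pi(\mu^k_{Y^n},\mu^k)\ge\delta\big)<\eta\qquad\text{and}\qquad P\big(\tau(\zeta^n)\notin Z_n(\delta)\big)<\eta .$$

**PROOF.** The argument is that of Papantoni-Kazakos and Gray. By the ergodic theorem, $\mu^k_{X^n}\to\mu^k$ and $\tau(\xi^n)/n\to\pi$ a.s. Matching blocks in equal positions gives

$$\Pi(\mu^k_{X^n},\mu^k_{Y^n})^2\le\rho_n(X^n,Y^n),\qquad \|\tau(\xi^n)-\tau(\zeta^n)\|\le2k\,\#\{0\le i<n:\xi_i\ne\zeta_i\}.$$

Now apply Markov's inequality. □

The next lemma shows that a nearby stationary process cannot favor a count vector over its neighbors. The use of entropy to control conditioning on the whole past is borrowed from Ornstein's theory of finitely determined processes (see Shields (1996)).

**LEMMA 3.2.** *If $q$ has finite energy, then for all $R$ and $\eta>0$, near $\mu$,*

$$\mathrm{TV}\big(\tau(\zeta^n),\ \tau(\zeta^n)+U_R\big)<\eta .$$

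**PROOF.** It suffices to prove the bound $3\eta$ with a fixed $v\in\Gamma$ in place of $U_R$.

For $L\ge2k$ and $a\in A^L$, let $\sigma(a)$ count the blocks $a_i^k$, $0\le i\le L-k$. Let $\partial a$ consist of the first $k-1$ and the last $k-1$ letters of $a$. For a law $Q$ on $A^L$, let $D(Q)$ be the total variation distance under $Q$ between $(\sigma(a),\partial a)$ and $(\sigma(a)+v,\partial a)$. Then $|D(Q)-D(Q')|\le2\,\mathrm{TV}(Q,Q')$. For $1\le M\le\infty$, put

$$D_M(\zeta)=E\,D\big(\text{law of }\zeta^L\text{ given }\zeta_i,\ -M\le i<0\big).$$

Equivalently, $D_M(\zeta)$ is the total variation distance between the triple $(\sigma(\zeta^L),\partial\zeta^L,(\zeta_i)_{-M\le i<0})$ and the same triple with $v$ added to its first entry.

Apply the result of the Appendix to the interval $[k-1,L-k+1)$. It provides an $L$ such that $D_M(\xi)<\eta$ for every $M$. Next choose a finite $M$ such that

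$$H(\xi^L\mid\xi_{-M},\dots,\xi_{-1})-Lh(\xi)<\eta^2 .$$

By (2.3) and the convergence of finite-dimensional laws, both inequalities hold for $\zeta$, with this $L$ and $M$, when $\bar\rho(\mu,\nu)$ is small.

For $\zeta$, the left side of the last display is the conditional mutual information between $\zeta^L$ and the whole past, given the last $M$ letters of the past. Pinsker's and Jensen's inequalities therefore give

$$D_\infty(\zeta)\le D_M(\zeta)+2(\eta^2/2)^{1/2}<3\eta .$$

If $n\ge L+k$, then $\tau(\zeta^n_{L-n})$ equals $\sigma(\zeta^L)$ plus a function of $\partial\zeta^L$ and the past. By stationarity, $\mathrm{TV}(\tau(\zeta^n),\tau(\zeta^n)+v)\le D_\infty(\zeta)$. □

In the other direction, a nearby process can keep its counts within a bounded distance of any nearby target. The error can even be given a law that does not depend on the target.

**LEMMA 3.3.** *Suppose that $E\rho(X_0,a^*)<\infty$ for some $a^*\in\Omega$ and that $\pi$ has positive entries. Given $\beta>0$, there are $\delta>0$, $K$, $n_0$ and random vectors $V_n\in\Gamma_K$ with the following property. For every $n\ge n_0$ and $z\in Z_n(\delta)$, some $\nu\in\mathcal M_s$ satisfies*

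$$\bar\rho(\mu,\nu)<\beta,\qquad \mathrm{TV}\big(\tau(\zeta^n),\,z+V_n\big)<\beta .$$

**PROOF.** Choose points $\omega_a\in q^{-1}(a)$. Since $\max_a\rho(X_0,\omega_a)$ is integrable, there is a $\gamma\in(0,\min(\beta,1)/4)$ such that its integral over any event of probability at most $4\gamma$ is less than $\beta$. Put $\delta=\gamma\min_u\pi(u)/3$.

We first recode blocks of a fixed length so that all have the same counts. The ergodic theorem provides circulations $t_L$ of mass $L$ with $t_L/L\to\pi$. For large $L$ and $a\in A^L$, let $a'$ consist of the first $\lfloor(1-\gamma)L\rfloor$ letters of $a$, with the first $k-1$ replaced by $o$. If $t_L-\tau(a')$ has positive entries, write it as $\tau(a'')$ with $a''$ marked, and set $\chi(a)=a'a''$. Otherwise let $\chi(a)$ be a fixed marked word with counts $t_L$. In both cases $\chi(a)$ is marked and has counts $t_L$.

For $a=\xi^L$, we have $(t_L-\tau(a'))/L\to\gamma\pi$ in probability. So we may fix $L$ such that $\|t_L/L-\pi\|\le\delta$ and $\chi$ changes an expected fraction at most $2\gamma$ of the letters of $\xi^L$.

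Let $n\ge L/\gamma$, $b=\lfloor(1-\gamma)n/L\rfloor$ and $m=n-bL$, so that $\gamma n\le m\le2\gamma n$. For $z\in Z_n(\delta)$, every entry of

$$z-bt_L=(z-n\pi)+m\pi+bL(\pi-t_L/L)$$

is at least $-\delta n+3\delta n-\delta n>0$. Hence $z-bt_L=\tau(u)$ for a marked word $u$ of length $m$. Recode $a^n\in A^n$ as

$$\chi(a_0^L)\,\chi(a_L^L)\cdots\chi(a_{(b-1)L}^L)\,u .$$

Lift this to a map $\psi$ on $\Omega^n$ as follows: keep $x_i$ if its quantized letter is unchanged, and replace it by $\omega_a$ if that letter becomes $a$. Let $Y$ be the alteration of $X$ by $\psi$. Then $P(X_0\ne Y_0)\le4\gamma$, so $\bar\rho(\mu,\nu)<\beta$.

Suppose the phase is $J=rL+j$ with $r<b$ and $0\le j<L$. Then $\zeta^n$ begins with the last $L-j$ letters of one $\chi$-word and ends with the first $j$ letters of another. Between these pieces stand $u$ and $b-1$ complete $\chi$-words. A rotation joins the two pieces into a word $w$ of length $L$, which is marked because both $\chi$-words are. Therefore

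$$\tau(\zeta^n)=\tau(u)+(b-1)t_L+\tau(w)=z+(\tau(w)-t_L).$$

The last term lies in $\Gamma_{2L}$ and does not involve $z$. Give $V_n$ its conditional law given $J<bL$. Since $P(J\ge bL)\le2\gamma<\beta$, the lemma follows. □

For the last lemma, $\Omega$ is finite, $q$ is the identity and $k=1$. Call $\mu$ *balanced* if the vectors $\tau(X^n)-n\mu^1$, $n\ge1$, form a tight family. Periodic and Sturmian processes are balanced, while nondegenerate i.i.d. processes are not. The first half of the proof is a coboundary argument of the kind found in Schmidt (1977).

**LEMMA 3.4.** *If $\mu$ is not balanced, there is an infinite set $\mathcal N$ of sample sizes such that, for every $\eta>0$, near $\mu$,*

$$n\in\mathcal N\ \Longrightarrow\ \max_zP(\tau(Y^n)=z)<\eta .$$

**PROOF.** Let $X'$ be an independent copy of $X$. Put $\Delta_j=\tau(X^j)-\tau(X'^j)$ and $b_j=P(\Delta_j=0)$. We first show that

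$$L^{-1}\textstyle\sum_{j<L}b_j\to0. \tag{3.2}$$

The map $(x,x',v)\mapsto(Tx,Tx',v-\Delta_1)$ preserves the product of $\mu\times\mu$ with counting measure on $\Gamma$. By the ergodic theorem for $\sigma$-finite measures, the limits

$$g(v)=\lim_L L^{-1}\#\{j<L:\Delta_j=v\}$$

exist a.s., and $\sum_vg(v)\le1$. Up to a null set, $g\not\equiv0$ exactly when $\Delta_j$ is bounded along a set of $j$ of positive upper density. This event is unchanged by shifting $X$ alone or $X'$ alone, so it has probability $0$ or $1$. If the probability is $0$, then (3.2) follows by bounded convergence.

Suppose it is $1$, and let $\phi$ be the lexicographically first maximizer of $g$. Shifting both processes replaces $g(v)$ by $g(v+\Delta_1)$. Hence $\Delta_j=\phi-\phi\circ(T\times T)^j$, and the $\Delta_j$ are tight. Given $\eta<1/3$, Fubini's theorem then yields $K$ and constant vectors $c_j$ with

$$P(\|\tau(X^j)-c_j\|>K)<\eta\quad\text{for all }j .$$

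Since $\tau(X^{2j})=\tau(X^j)+\tau(X_j^j)$, we get $\|c_{2j}-2c_j\|\le3K$, and so $\|2^{-r}c_{2^rj}-c_j\|\le3K$ for all $r$. The ergodic theorem gives $c_n/n\to\mu^1$, whence $\|c_j-j\mu^1\|\le3K$. Thus $\mu$ is balanced, contrary to assumption. This proves (3.2).

Now put

$$a_L(n)=L^{-2}\textstyle\sum_{0\le i,j<L}P\big(\tau(X_i^n)=\tau(X_j^n)\big).$$

For $i<j$, the event in the sum is $\{\tau(X_i^{j-i})=\tau(X_{i+n}^{j-i})\}$. By ergodicity, its probability has Cesàro limit $b_{j-i}$ in $n$. Using (3.2), choose $L_r$ so that the Cesàro limit of $a_{L_r}(n)$ is less than $8^{-r}$. Then $\sum_{r=1}^s2^ra_{L_r}(n)$ has Cesàro limit less than $1$. Hence there are $n_1<n_2<\cdots$ with $a_{L_r}(n_s)\le2^{-r}$ whenever $r\le s$. Let $\mathcal N=\{n_s\}$.

For a stationary pair $(X,Y)$,

$$P(\tau(Y^n)=z)^2\le E\Big(L^{-1}\sum_{i<L}1\{\tau(Y_i^n)=z\}\Big)^2\le a_L(n)+2L\,P(X_0\ne Y_0),$$

because each event $\{\tau(Y_i^n)=\tau(Y_j^n)\}$ depends on at most $2L$ letters. Take $L=L_r$ with $r$ large, and then take $\bar\rho(\mu,\nu)$ small. □

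## 4. Sequences of estimators.

An estimator is a Borel map $S_n:\Omega^n\to\Lambda$. The sequence $\{S_n\}$ is *consistent for $\theta$* at $\mu$ if $S_n(X^n)\to\theta$ in probability.

For $N\ge n$, $\delta>0$ and Borel $F\subset\Lambda$, define

$$W(n,N,\delta,F)=E\max_{y^N:\ \rho_N(X^N,y^N)\le\delta}\ \frac{\#\{0\le i\le N-n:\ S_n(y_i^n)\in F\}}{N-n+1}.$$

The maximum is the largest fraction of windows whose estimates can be placed in $F$ by a single small alteration of the sample. It takes finitely many values and its upper level sets are analytic. It is therefore universally measurable, and by the Jankov–von Neumann theorem it is attained a.s. at $y^N=\psi(X^N)$ for a Borel map $\psi$ (Kechris (1995), Theorems 18.1 and 21.10).

**DEFINITION.** The sequence $\{S_n\}$ is *window resistant* at $\mu$ if for each $\varepsilon>0$ there are $\delta>0$ and an integer $c\ge1$ such that

$$W(n,cn,\delta,F)\le P(S_n(X^n)\in F^\varepsilon)+\varepsilon\qquad\text{for all }n\text{ and all Borel }F .$$

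The weak resistance of Boente, Fraiman and Yohai implies this with $c=1$, since their distance between samples is at most $\rho_n^{1/2}$.

**LEMMA 4.1.** *Let $\mu\in\mathcal M_s$ and $W=W(n,N,\delta,F)$.*

(a) *Some $\nu\in\mathcal M_s$ with $\bar\rho(\mu,\nu)\le\delta$ has $P(S_n(Y^n)\in F)\ge(1-n/N)W$.*

(b) *Every $\nu\in\mathcal M_s$ with $\bar\rho(\mu,\nu)<\eta\delta$ has $P(S_n(Y^n)\in F)\le W+\eta$.*

**PROOF.** (a) Alter $X$ by the maximizing map $\psi$ and use (2.2). The phases $J\le N-n$ together contribute $(N-n+1)W/N$ to the probability.

(b) By stationarity, the probability is the expected fraction of windows of $Y^N$ with estimate in $F$. By (2.1), a suitable pair has $\rho_N(X^N,Y^N)\le\delta$ with probability at least $1-\eta$. □

Now let $\mu$ be ergodic. By Corollary 5.1 of Papantoni-Kazakos and Gray, their notion of a sequence *continuous at $\mu$* can be put as follows. There is a $\theta\in\Lambda$ such that for each $\varepsilon>0$ there are $k$, $\delta>0$ and $n_0$ with

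$$n\ge n_0,\quad\Pi(\mu^k_{x^n},\mu^k)<\delta\quad\Longrightarrow\quad d(S_n(x^n),\theta)<\varepsilon. \tag{4.1}$$

We shall allow exceptions to (4.1).

**DEFINITION.** (i) Sets $E_n\subset\Omega^n$ are *$\varepsilon$-thin* if they are all empty, or if the following holds. For some quantizer $q$ of finite energy, some block order and some $R$, none depending on $n$, we have $E_n=\{x^n:\tau(q(x^n))\in B_n\}$, where

$$|B_n\cap(z+\Gamma_R)|\le\varepsilon|\Gamma_R|\qquad\text{for every circulation }z .$$

(ii) The sequence $\{S_n\}$ is *almost continuous at $\mu$ with limit $\theta$* if for each $\varepsilon>0$ there are $k$, $\delta>0$, $n_0$ and $\varepsilon$-thin sets $E_n$ such that (4.1) holds for all $x^n\notin E_n$.

(iii) The $S_n$ are *count estimators* if $S_n(x^n)=s_n(\tau(q(x^n)))$ for a fixed quantizer and order. Such a sequence is *continuous in the mean* at $\pi$ if for each $\varepsilon>0$ there are $R$, $\delta>0$ and $n_0$ with

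$$\Pi\big(s_n(z+U_R),\ s_n(z'+U_R)\big)<\varepsilon\qquad\text{for all }n\ge n_0\text{ and }z,z'\in Z_n(\delta).$$

In (iii), $s_n$ is extended arbitrarily to all circulations. When $\pi$ has positive entries the extension is immaterial, since only positive circulations occur for small $\delta$ and large $n$. In both (i) and (iii), the radius $R$ stays fixed as $n$ grows.

## 5. Robust sequences.

**DEFINITION** (Papantoni-Kazakos and Gray). The sequence $\{S_n\}$ is *robust for $\mathcal M$ at $\mu$* if for each $\varepsilon>0$ there is a $\beta>0$ such that $\Pi(S_n(X^n),S_n(Y^n))<\varepsilon$ for every $n$ and every $\nu\in\mathcal M$ with $\bar\rho(\mu,\nu)<\beta$.

When no class is named, $\mathcal M_s$ is meant. Part (a) of the next lemma makes precise a remark of those authors.

**LEMMA 5.1.** (a) *At an ergodic $\mu$, robustness for $\mathcal M_e$ and robustness for $\mathcal M_s$ are equivalent.*

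(b) *Let $\mu\in\mathcal M_s$, and let each $S_n$ be continuous $\mu^n$-a.e. Then $\{S_n\}$ is robust if and only if, for each $\varepsilon>0$, $\Pi(S_n(X^n),S_n(Y^n))<\varepsilon$ near $\mu$. It is robust and consistent for $\theta$ if and only if, for each $\varepsilon>0$,*

$$P\big(d(S_n(Y^n),\theta)>\varepsilon\big)\le\varepsilon\quad\text{near }\mu. \tag{5.1}$$

**PROOF.** (a) Let $\beta$ correspond to $\varepsilon$ for $\mathcal M_e$, and take a stationary pair with $E\rho(X_0,Y_0)<\varepsilon\beta$. Almost every ergodic component of the pair has first marginal $\mu$ and an ergodic second marginal. The components with $E\rho(X_0,Y_0)\ge\beta$ have total weight at most $\varepsilon$. Mixing gives $\Pi(S_n(X^n),S_n(Y^n))\le2\varepsilon$.

(b) For fixed $n$, (2.1) shows that $\nu^n\to\mu^n$ weakly as $\bar\rho(\mu,\nu)\to0$. The continuous mapping theorem therefore takes care of any finite set of sample sizes, which proves the first assertion. The second follows from the first by the triangle inequality, applied with the point mass at $\theta$. □

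**THEOREM 5.1.** *Let $\mu\in\mathcal M_s$. A sequence of estimators is robust at $\mu$ if and only if it is window resistant at $\mu$.*

**PROOF.** Suppose the sequence is robust. Let $\beta$ correspond to $\varepsilon/2$, and take $\delta=\beta/2$ and $c\ge2/\varepsilon$. With $\nu$ from Lemma 4.1(a),

$$W(n,cn,\delta,F)\le P(S_n(Y^n)\in F)+1/c\le P(S_n(X^n)\in F^{\varepsilon})+\varepsilon .$$

Conversely, let $\delta$ and $c$ correspond to $\varepsilon$ in the definition of window resistance. If $\bar\rho(\mu,\nu)<\varepsilon\delta$, then Lemma 4.1(b) gives

$$P(S_n(Y^n)\in F)\le P(S_n(X^n)\in F^\varepsilon)+2\varepsilon$$

for all $n$ and $F$. So the Prohorov distance is at most $2\varepsilon$. □

For consistent sequences, samples of length $2n$ are enough.

**COROLLARY 5.1.** *Let $\mu\in\mathcal M_s$, and let each $S_n$ be continuous $\mu^n$-a.e. Then $\{S_n\}$ is robust and consistent for $\theta$ if and only if for each $\varepsilon>0$ there is a $\delta>0$ such that*

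$$W\big(n,2n,\delta,\{\lambda:d(\lambda,\theta)>\varepsilon\}\big)\le\varepsilon\qquad\text{for all large }n .$$

**PROOF.** By Lemma 4.1(a), condition (5.1) for $\varepsilon/2$ implies the displayed condition for $\varepsilon$. By Lemma 4.1(b), the displayed condition for $\varepsilon/2$ implies (5.1) for $\varepsilon$. □

We come to the main result.

**THEOREM 5.2.** *Let $\mu\in\mathcal M_e$.*

(a) *Suppose that each $S_n$ is continuous $\mu^n$-a.e. and that $\{S_n\}$ is almost continuous at $\mu$ with limit $\theta$. Then $\{S_n\}$ is robust at $\mu$ and consistent for $\theta$.*

(b) *Suppose that $E\rho(X_0,a^*)<\infty$ for some $a^*$, and that the $S_n$ are count estimators for a quantizer of finite energy. Then $\{S_n\}$ is robust at $\mu$ if and only if it is continuous in the mean at $\pi$.*

(c) *Under the assumptions of* (b), *$\{S_n\}$ is robust at $\mu$ and consistent for $\theta$ if and only if it is almost continuous at $\mu$ with limit $\theta$.*

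**COMMENTS.** With empty exceptional sets and continuous $S_n$, part (a) is the main theorem of Papantoni-Kazakos and Gray. Section 6 shows that (a) also covers sequences that are not resistant. Part (b) assumes no consistency, at $\mu$ or anywhere else. Its criterion involves $\mu$ only through $\pi$. Thus a count estimator that is robust at one process satisfying the assumptions of (b) is robust at every such process with the same $\pi$.

**PROOF.** (a) Given $\varepsilon$, take $k,\delta,n_0$ and $E_n$ from the definition. If the $E_n$ are not all empty, Lemma 3.2 shows that, near $\mu$,

$$P(Y^n\in E_n)\le P(\tau(\zeta^n)+U_R\in B_n)+\varepsilon\le2\varepsilon .$$

By the first inequality of Lemma 3.1, which involves no quantizer, and by (4.1), we get $P(d(S_n(Y^n),\theta)\ge\varepsilon)\le3\varepsilon$ near $\mu$. Since $\varepsilon$ is arbitrary, (5.1) holds.

(b) Suppose the sequence is continuous in the mean, and let $R$ and $\delta$ correspond to $\varepsilon$. For large $n$, fix $z_n\in Z_n(\delta)$. By Lemma 3.2, near $\mu$ the law of $S_n(Y^n)$ is within $\varepsilon$ of the law of $s_n(\tau(\zeta^n)+U_R)$. The latter is a mixture of the laws of $s_n(z+U_R)$, and by Lemma 3.1 the $z$ outside $Z_n(\delta)$ have weight less than $\varepsilon$. Hence

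$$\Pi\big(S_n(Y^n),\,s_n(z_n+U_R)\big)\le3\varepsilon\quad\text{near }\mu .$$

This applies in particular to $\nu=\mu$, so $\Pi(S_n(X^n),S_n(Y^n))\le6\varepsilon$ near $\mu$. Count estimators are continuous a.e., and Lemma 5.1(b) gives robustness.

Conversely, suppose the sequence is robust, and let $\beta\le\varepsilon$ correspond to $\varepsilon$. Finite energy makes $\pi$ positive, so Lemma 3.3 applies. It gives $\delta$, $K$ and $V_n$ such that, for large $n$,

$$\Pi\big(s_n(z+V_n),\,S_n(X^n)\big)\le2\varepsilon\qquad\text{for all }z\in Z_n(\delta).$$

By (3.1), choose $R$ with $\mathrm{TV}(U_R+v,U_R)\le\varepsilon$ for all $v\in\Gamma_K$. If $z\in Z_n(\delta/2)$ and $n\ge2R/\delta$, then $z+\Gamma_R\subset Z_n(\delta)$. Since the law of $V_n$ does not depend on the target, mixing gives $\Pi(s_n(z+U_R+V_n),S_n(X^n))\le2\varepsilon$. By the choice of $R$,

$$\Pi\big(s_n(z+U_R),\,S_n(X^n)\big)\le3\varepsilon\qquad\text{for all }z\in Z_n(\delta/2). \tag{5.2}$$

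Continuity in the mean follows from the triangle inequality.

(c) Sufficiency is part (a). For necessity, fix $\varepsilon$. Consistency and (5.2), used with a smaller $\varepsilon$, give $R$, $\delta$ and $n_0\ge2R/\delta$ such that

$$P\big(d(s_n(z+U_R),\theta)\ge\varepsilon\big)\le\varepsilon\qquad\text{for }n\ge n_0,\ z\in Z_n(\delta).$$

Put $B_n=\{z\in Z_n(\delta/2):d(s_n(z),\theta)\ge\varepsilon\}$ for $n\ge n_0$, and $B_n=\emptyset$ otherwise. If $z+\Gamma_R$ meets $B_n$, then $z\in Z_n(\delta)$. So the corresponding sets $E_n$ are $\varepsilon$-thin.

Since $q$ is continuous a.e., the continuous mapping theorem gives a $\delta'>0$ such that $\Pi(\mu^k_{x^n},\mu^k)<\delta'$ implies $\tau(q(x^n))\in Z_n(\delta/2)$. Thus (4.1) holds with $\delta'$ outside $E_n$. □

Hampel's estimators are invariant under permutations of the sample. For this class, on a finite alphabet, we can say exactly when no exceptional set is possible.

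**THEOREM 5.3.** *Let $\Omega$ be finite and $\mu\in\mathcal M_e$.*

(a) *If $\mu$ is balanced, every permutation invariant sequence that is robust and consistent at $\mu$ is continuous at $\mu$, with $k=1$ in* (4.1).

(b) *If $\mu$ is not balanced, some $\{0,1\}$-valued permutation invariant sequence is robust and consistent at $\mu$ but is not continuous at $\mu$.*

**PROOF.** Let $\tau$ count letters, so that $S_n=s_n\circ\tau$.

(a) Let $\theta$ be the limit in probability, and suppose (4.1) fails for $k=1$. Then there is an $\varepsilon>0$ such that, along a subsequence of $n$, there are count vectors $z_n$ with $z_n/n\to\mu^1$ and $d(s_n(z_n),\theta)>\varepsilon$.

By tightness there are $p>0$ and count vectors $t_n$ such that $P(\tau(X^n)=t_n)\ge p$ and $t_n-n\mu^1$ is bounded. Thus $\|z_n-t_n\|=o(n)$. Moreover, $z_n(a)<t_n(a)$ is possible only if $\mu^1(a)>0$.

Consider the segment of $X^{2n}$ in positions $\lfloor n/2\rfloor,\dots,n-1$. With probability tending to $1$, it contains at least $n\mu^1(a)/4$ copies of each letter $a$. For large $n$ we can then add $z_n-t_n$ to its counts by changing $\|z_n-t_n\|/2$ letters.

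The segment lies in each of the windows $X_i^n$ with $0\le i\le\lfloor n/2\rfloor$. Every one of these that had counts $t_n$ now has counts $z_n$. Hence, for every $\delta>0$, along the subsequence,

$$W\big(n,2n,\delta,\{\lambda:d(\lambda,\theta)>\varepsilon\}\big)\ge p/2-o(1).$$

This contradicts Corollary 5.1, applied with any tolerance below $\min(\varepsilon,p/2)$.

(b) Fix a sequence $\bar x$ with $\mu^k_{\bar x^n}\to\mu^k$ for every $k$, and take $\mathcal N$ from Lemma 3.4. Let $S_n(x^n)=1$ if $n\in\mathcal N$ and $\tau(x^n)=\tau(\bar x^n)$, and let $S_n(x^n)=0$ otherwise. Lemma 3.4 gives (5.1) with $\theta=0$, so the sequence is robust and consistent for $0$. If it were continuous, its limit in (4.1) would have to be $0$. But $S_n(\bar x^n)=1$ for all $n\in\mathcal N$. □

## 6. Discussion and applications.

Let $\mu$ be fair coin tossing, and let $H_n$ be the number of heads in the sample. Averaging over $\Gamma_R$ here means averaging over a fixed number of consecutive values of $H_n$. Theorem 5.2 settles the following three cases.

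1. The indicator of $\{H_n=\lfloor n/2\rfloor\}$ is robust and consistent for $0$. It is neither continuous nor resistant, since changing $o(n)$ tosses makes it equal to $1$.
2. The parity of $H_n$ is robust, although it is not consistent.
3. The indicator of $\{|H_n-n/2|\le n^{1/4}\}$ is not continuous in the mean, so it is not robust for $\mathcal M_e$. Yet it is robust in Hampel's i.i.d. sense, because the event has probability $O(n^{-1/4})$ uniformly over nearby coins.

So for consistent, permutation invariant estimators at coin tossing, $\bar\rho$ robustness lies strictly between resistance and Hampel's robustness.

Finite energy cannot simply be dropped from Theorem 5.2(b). At the alternating process of period two, the indicator of $\{H_n=\lfloor n/2+\sqrt n\rfloor\}$ is consistent and continuous in the mean. By Theorem 5.3(a), it is not robust.

The gap between resistance and robustness also contains a familiar estimator. Let $\Omega$ be finite, and let $M_n$ be the largest $\ell$ such that $x^\ell=x_r^\ell$ for some $1\le r\le n-\ell$. Put

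$$\hat h_n=\frac{\log n}{M_n+1}.$$

Wyner and Ziv (1989) and Ornstein and Weiss (1993) proved the consistency of such recurrence estimators for the entropy rate. The proof below makes counting arguments of their kind uniform over a $\bar\rho$ neighborhood.

**PROPOSITION 6.1.** *Let $\Omega$ be finite, and let $\mu\in\mathcal M_e$ have entropy rate $h$. Then $\{\hat h_n\}$ is robust at $\mu$ and consistent for $h$. If $h>0$, it is neither continuous nor resistant at $\mu$.*

**PROOF.** Fix $0<\eta<\varepsilon$. Take the typical sets given by the Shannon–McMillan theorem, and enlarge them to Hamming neighborhoods of small fixed relative radius. By (2.1) and (2.3), this gives sets $G_\ell\subset\Omega^\ell$ such that

$$|G_\ell|\le e^{\ell(h+\eta)},\qquad P(Y^\ell\notin G_\ell)<\eta,\qquad h(Y)>h-\eta$$

for all large $\ell$ and all stationary $\nu$ in a fixed $\bar\rho$ neighborhood of $\mu$. The $o(1)$ terms below do not depend on $\nu$.

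Let $\ell=\lfloor\log n/(h+\varepsilon)\rfloor$. If $\hat h_n(Y^n)>h+\varepsilon$, then $Y^\ell$ does not recur within $n-\ell$ steps. For a fixed word $u$, the events

$$\{Y_i^\ell=u,\ \ Y_{i+r}^\ell\ne u\text{ for }1\le r\le n-\ell\},\qquad0\le i\le n-\ell,$$

are disjoint and equally likely. Hence

$$P(\hat h_n(Y^n)>h+\varepsilon)\le\eta+|G_\ell|/(n-\ell+1)=\eta+o(1).$$

For the lower tail we may assume $\varepsilon<h$. Let $\ell=\lfloor\log n/(h-\varepsilon)\rfloor$. If $\hat h_n(Y^n)<h-\varepsilon$, then $Y^\ell=Y_r^\ell$ for some $1\le r\le n$. Let $p$ be the probability of such a recurrence. When it occurs, $r$ and $Y_\ell,Y_{\ell+1},\dots$ determine $Y^\ell$ by backward recursion. Distinguishing the three cases of recurrence, no recurrence with $Y^\ell\in G_\ell$, and the remainder, we obtain

$$\ell h(Y)=H(Y^\ell\mid Y_\ell,Y_{\ell+1},\dots)\le\log3+p\log n+(1-p)\ell(h+\eta)+\eta\ell\log|\Omega| .$$

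Dividing by $\ell$ gives $p\varepsilon\le\eta(2+\log|\Omega|)+o(1)$. As $\eta$ is arbitrary, (5.1) holds with $\theta=h$.

Finally, making the first $\lceil\sqrt n\,\rceil$ letters of any sample equal forces $\hat h_n\le n^{-1/2}\log n$. This rules out continuity and resistance when $h>0$. □

Corollary 5.1 now gives protection against alterations that need not be stationary. Take the median of the $n+1$ window values of $\hat h_n$ in a sample of length $2n$. For each $\varepsilon$ there is a $\delta$ such that, for large $n$ and with probability at least $1-2\varepsilon$, this median stays within $\varepsilon$ of $h$ under every alteration of size at most $\delta$ in $\rho_{2n}$.

The deterministic necessary conditions of Theorem 5.2 are proved only for a fixed quantizer and a fixed order. For ungrouped real observations, or for orders that grow with $n$, the exact criteria we have are those of Theorem 5.1 and Corollary 5.1.

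## APPENDIX

*Conditional counts are asymptotically translation invariant.* Results of this type for Gibbs states and for sums of stationary sequences go back to Georgii (1979) and Berbee and den Hollander (1989). We prove the form used in Lemma 3.2.

Let $\xi$ be stationary and ergodic with finite energy, and let $v\in\Gamma$. For a finite interval $I$, let $\sigma_I$ count the blocks $\xi_i^k$ for which $[i,i+k)$ meets $I$. Let $P_I$ and $P_I'$ be the laws of $(\sigma_I,\xi_{I^c})$ and $(\sigma_I+v,\xi_{I^c})$. We claim that

$$\mathrm{TV}(P_I,P_I')\to0\qquad\text{as }|I|\to\infty .$$

Put $p_I(s)=P(\sigma_I=s\mid\xi_{I^c})$ and $r_I=p_I(\sigma_I-v)/p_I(\sigma_I)$. Then $r_I$ is the density of the part of $P'_I$ that is absolutely continuous with respect to $P_I$. Consequently

$$\mathrm{TV}(P_I,P_I')=E(1-r_I)^+,\qquad m_I:=Er_I=P\big(p_I(\sigma_I+v)>0\big).$$

We first show that $m_I\to1$. Let $\mathbf 1$ be the circulation with all entries $1$, and take an integer $t>\|v\|$. There are marked words $u$ and $u'$, of equal length, with counts $t\mathbf 1$ and $t\mathbf 1+v$. Replacing an occurrence of $uo$ inside $I$ by $u'o$ adds $v$ to $\sigma_I$. By finite energy, the new configuration has positive conditional probability. By ergodicity, $uo$ occurs inside $I$ with probability tending to $1$. Hence $m_I\to1$.

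Let $\mathcal G_I$ be the $\sigma$-field generated by $(\sigma_I,\xi_{I^c})$. If $I\subset I'$, then $\sigma_{I'}-\sigma_I$ is a function of $\xi_{I^c}$. So $\mathcal G_{I'}\subset\mathcal G_I$, and a single map carries $P_I$ to $P_{I'}$ and $P'_I$ to $P'_{I'}$. The image of the absolutely continuous part of $P'_I$ has density $E(r_I\mid\mathcal G_{I'})$ and is dominated by $P'_{I'}$. Thus $E(r_I\mid\mathcal G_{I'})\le r_{I'}$, and

$$E\,\big|r_{I'}-E(r_I\mid\mathcal G_{I'})\big|=m_{I'}-m_I\le1-m_I .$$

Let $I'=[-L,L]$ with $L\to\infty$, and put $\mathcal G=\bigcap_I\mathcal G_I$. By reverse martingale convergence, $E(r_I\mid\mathcal G_{I'})\to E(r_I\mid\mathcal G)$ in $L^1$. Since $m_I\to1$, the sequence $r_{[-L,L]}$ is Cauchy in $L^1$. Its limit $r$ satisfies $Er=1$ and

$$E\,|r-E(r_I\mid\mathcal G)|\le1-m_I\qquad\text{for every }I .$$

The $\sigma$-field $\mathcal G$ is shift invariant, and $r_I\circ T=r_{I+1}$. It follows that $E|r\circ T-r|\le2(1-m_I)$ for every $I$. So $r$ is invariant, and ergodicity gives $r=1$ a.s. Therefore $\mathrm{TV}(P_I,P_I')\to0$ along $I=[-L,L]$. This distance depends only on $|I|$ and does not increase with it, which proves the claim.
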